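# Privacy-aware Synthesizing with Learned Weights: A Near-Optimal Test for Gaussian Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced claims can be shared by sampling from a reliability-weighted kernel density estimate and publishing the samples that pass a privacy test. The guarantee of Huai et al. [2019] for such a test is proved for fixed weights, and it degrades with the ratio of the largest weight to the smallest. We give a test that is $(\epsilon,\delta)$-private per candidate for every rule that learns the weights from the data, with no dependence on this ratio. For fixed weights, it releases every value at least as often as the earlier test at the same privacy parameters.

For Gaussian kernels in fixed dimension $d$ and $\epsilon\le1$, the test is nearly the best one on every dataset of $n$ users. Up to an arbitrarily small constant fraction and an additive $\delta$, it releases everything that any $(\epsilon,\delta/\Gamma)$-private test releases. Here $\Gamma=O(\log^d(n/\delta))$ for fixed weights and $\Gamma=O(n\log^d(n/\delta))$ for learned weights. In the latter case the factor $n$ is necessary up to logarithms.

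The test is efficient for fixed weights. For bounded iterative weight rules, a polynomial-time version is always private, and it stays near-optimal under a checkable condition. For arbitrary rules we do not claim efficiency.

## 1 Introduction

Hospitals, agencies and online platforms collect observations from many people and often wish to pass them on to analysts. Such observations are sensitive, and they differ in quality. Two patients may describe the same drug very differently, so a useful release should favor the more reliable report while exposing neither patient.

PrisCrowd [Huai et al., 2019] addresses both needs. It learns a reliability weight for each user, samples candidates from the weighted kernel density estimate (KDE), and publishes a candidate if a noisy count shows that enough users could have produced it. Its privacy theorem extends the plausible deniability theorem of Bindschaedler et al. [2017] from uniform to non-uniform weights.

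That theorem has three limitations. Its proof holds the weights fixed, although the method learns them from the private data. Its threshold must grow linearly with the ratio of the largest weight to the smallest, which is large when unreliable users are suppressed. Finally, it does not say whether another test could release more. Optimal suppression rules are known for discrete keys when a user changes only one count [Cohen et al., 2021; Desfontaines et al., 2022]. Once users contribute to several keys, no mechanism is exactly optimal on all datasets [Dick et al., 2025]. In a KDE with learned weights, one user can change the density everywhere.

In this paper we propose the *envelope test*, which asks how much of the density at a candidate would survive if a few users were replaced. We prove the following.

- The test is private for every weight rule and every bounded continuous kernel that vanishes at infinity (Theorem 2).
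- For fixed weights it dominates the earlier test pointwise (Theorem 1). On one family of instances, the pass probability rises from at most $\sqrt\delta+o(1)$ to at least $1-\sqrt\delta-o(1)$, however the earlier test is tuned (Section 5).
- Under a regularity condition on the kernel, and given accurate bounds on the surviving density, it nearly dominates *every* test with the same $\epsilon$ and a smaller $\delta$. This includes tests designed for the dataset at hand (Theorem 3).
- For Gaussian kernels and learned weights, the loss in $\delta$ must be linear in $n$ up to logarithms, and it must contain a logarithmic factor whose exponent grows linearly with $d$ (Theorem 4).

## 2 Problem Setting

A trusted collector holds a dataset $D=(x_1,\dots,x_n)$ with $n\ge2$. The record $x_s$ contains everything user $s$ has reported, and $z(x_s)\in\mathbb R^d$ is that user's claim on the object being released. Every point of $\mathbb R^d$ is the claim of some possible record. We write $\Delta(D,D')$ for the number of users whose records differ, and call $D,D'$ *neighbors* if $\Delta(D,D')\le1$.

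A *weight rule* is any public map from datasets to probability vectors $c(D)=(c_s(D))_{s\le n}$. It may use the users' claims on other objects. The weights are *fixed* if this map is constant. For a kernel $K$, put

$$p_s(y)=K(y-z(x_s)),\qquad f_D(y)=\sum_s c_s(D)\,p_s(y).$$

**Problem formulation.** The collector draws a candidate from $f_D$ and decides whether it passes. Any such procedure is described by the density $q_D(y)$ of drawing $y$ and passing it. We therefore define a *test* to be a family of measurable functions $0\le q_D\le f_D$. Its *yield* is $A_D=\int q_D$. We seek a private test for which $q_D$ is as large as possible on all datasets at once.

## 3 Preliminary

Throughout, $\epsilon>0$ and $0<\delta<1$.

**Definition 1** (Differential Privacy [Dwork and Roth, 2014])**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$.

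We call a test *$(\epsilon,\delta)$-private* if this inequality holds for every set of released values, that is, if

$$\int(q_D-e^\epsilon q_{D'})_+\le\delta\quad\text{for all neighbors }D,D'.$$

This is the quantity bounded in the earlier proofs. Theorem 2 also covers the event that nothing is released, which we denote by $\bot$.

**Assumption 1.** $K$ is a continuous probability density on $\mathbb R^d$ that tends to zero at infinity. Its maximum is $K_{\max}$.

This assumption is in force throughout. For a nonnegative vector $v\in\mathbb R^n$, let $\mathrm{Tr}_j(v)$ be the sum of its entries after the $j$ largest are removed, so $\mathrm{Tr}_j(v)=0$ for $j\ge n$. Products of vectors are taken entrywise. We write $S_j=\sum_{i=0}^{j-1}e^{\epsilon i}$.

The *counting test* of Bindschaedler et al. [2017] and Huai et al. [2019] has an integer threshold $k\ge1$ and parameters $\gamma>1$ and $\epsilon_0>0$. Given $y$, it groups the users into buckets according to the interval $(\gamma^{-a-1},\gamma^{-a}]$, $a\in\mathbb Z$, that contains $p_s(y)$. A candidate whose seed lies in a bucket of size $b$ passes with probability

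$$\pi(b)=\Pr\{\mathrm{Lap}(1/\epsilon_0)\ge k-b\}\le\tfrac12e^{\epsilon_0(b-k)}.$$

For fixed positive weights with $R=c_{\max}/c_{\min}$ and any integer $1\le t<k$, Theorem 2 of Huai et al. [2019] gives the parameters

$$\epsilon=\epsilon_0+\ln\Big(1+\frac{\gamma R}{t}\Big),\qquad \delta=n\,c_{\max}\,e^{-\epsilon_0(k-t)}.\tag{1}$$

We quote the form derived in their appendix, which concerns one candidate. Their printed statement has $\epsilon$ in place of $\epsilon_0$ in the exponent and is worded for a loop with $m$ outputs. Those outputs are independent and identically distributed with a data-dependent law, so no nontrivial guarantee can hold for them uniformly in $m$.

## 4 Methodology

### 4.1 Overview

The method has two phases. First, the collector supplements the learned density with lower bounds that remain valid when $j$ users are replaced. Second, it draws candidates from the unaltered density and passes each with a probability computed from these bounds. Neither the weights nor the candidates are perturbed.

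### 4.2 Envelope-based Data Representation

**Definition 2.** An *envelope* is a sequence of nonnegative measurable functions $L_j(D,\cdot)$, $j\ge0$, such that $L_0(D,\cdot)=f_D$ and

$$L_{j+1}(D,y)\le L_j(D',y)\quad\text{for all neighbors }D,D'\text{ and all }j,y.$$

• **Arbitrary weights.** Every rule has the *exact envelope*

$$L_j^*(D,y)=\inf\{f_{D'}(y):\Delta(D,D')\le j\}.$$

It is an infimum of continuous functions of $y$, so it is measurable.

• **Fixed weights.** Here $L^*_j(D,y)=\mathrm{Tr}_j(c\,p(y))$, because the infimum is approached by sending the $j$ largest contributors to infinity.

• **Iteratively learned weights.** Call a rule *iterative* if it computes scores $u_{i,s}$ in steps $i=1,\dots,T$, each of one of the forms

$$u_{i,s}=\varphi_i(x_s,u_{<i,s})\qquad\text{or}\qquad u_{i,s}=\frac1n\sum_{s'}\varphi_i(x_s,x_{s'},u_{<i,s},u_{<i,s'}),$$

and then sets $c_s\propto u_{T,s}$. The functions $\varphi_i$ are public and take values in $[0,B]$, and $\sum_su_{T,s}>0$ on every dataset. The global, local and combined weights of PrisCrowd have this form once the number of rounds is fixed, the global weights are capped, and denominators are kept above a positive floor. Indeed, their Hilbert space distances expand into averages of kernel values.

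We assume an interval routine for each $\varphi_i$. Given the records and closed intervals for the scores, it returns a closed subinterval of $[0,B]$. It is monotone under inclusion and exact on single points, as in ordinary interval arithmetic.

For each radius $j$, we compute intervals $I^j_{i,s}(D)$ step by step. A step of the first form simply calls the routine. In a step of the second form, the routine returns an interval $[a_{s'},b_{s'}]$ for each summand, and we set

$$I^j_{i,s}(D)=\Big[\tfrac1n\mathrm{Tr}_j(a),\ B-\tfrac1n\mathrm{Tr}_j(B-b)\Big].\tag{2}$$

Writing $I^j_{T,s}(D)=[\underline u_s,\overline u_s]$, we define

$$L_j(D,y)=\frac{\mathrm{Tr}_j(\underline u\,p(y))}{nB-\mathrm{Tr}_j(B-\overline u)}.\tag{3}$$

Theorem 5 shows that this is an envelope.

### 4.3 Envelope Test-based Synthetics Release

**Privacy Test for Candidates.** Fix a public length $\rho>0$ and put

$$V=(4\rho)^d,\qquad \eta_0=\frac{\delta}{2nV},\qquad r_D(y)=\#\{s:\|y-z(x_s)\|_\infty\le2\rho\}.$$

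For a parameter $\eta\ge\eta_0$, define

$$N_i(D,y)=\frac{\delta}{2n}\mathrm{Tr}_i(p(y))+\eta\,\mathbf 1[r_D(y)>i],$$

$$Q_j(D,y)=e^{\epsilon j}L_j(D,y)+\sum_{i=0}^{j-1}e^{\epsilon i}N_i(D,y).$$

The *envelope test* is

$$q_D(y)=\min_{j\ge0}Q_j(D,y).\tag{4}$$

Since $Q_0=f_D$, this is a test. By Lemma 1 in Appendix A, $Q_j=Q_n$ for $j\ge n$, so the minimum is finite in extent. The first term of $Q_j$ is the release that the multiplicative part of the privacy budget permits after $j$ replacements. The second term distributes the additive part $\delta$ over the output space.

For the Gaussian kernel with covariance $h^2I_d$ we always take

$$\rho=h\max\Big\{3d,\ 2\sqrt{\epsilon+\ln(2n/\delta)}\Big\}.\tag{5}$$

**Releasing Several Claims.** Algorithm 1 fills $m$ slots. A small stopping parameter $\beta>0$ handles datasets on which almost nothing passes. The number of attempts is not published.

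**Algorithm 1** Envelope test-based synthetics release

**Input:** $D$, a weight rule with an envelope, $\epsilon,\delta,\rho,\eta,\beta$ and $m$
**Output:** $m$ slots, each holding a synthetic claim or $\bot$

```
for each of the m slots do
    repeat until the slot is filled
        with probability β/(1+β), fill the slot with ⊥;
        otherwise draw s with probability c_s(D), draw y from p_s,
            and fill the slot with y with probability q_D(y)/f_D(y);
return the m slots;
```

The slots are independent. Each has density $q_D/(A_D+\beta)$ on $\mathbb R^d$ and mass $\beta/(A_D+\beta)$ at $\bot$.

### 4.4 Theoretical Analysis

**Consistency Analysis.** We first bound how much of the learned density the test removes.

**Theorem 1.** *Let $q$ be the envelope test and $\kappa=\lceil\epsilon^{-1}\ln(2n/\delta)\rceil$.*

*(a) For every weight rule and envelope, $L_\kappa(D,\cdot)\le q_D\le f_D$. The law of each slot of Algorithm 1 is within total variation distance $1-A_D+\beta$ of $f_D$.*

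*(b) Let the weights be fixed and positive, use the exact envelope, and let $(\epsilon,\delta)$ be given by (1) for any $k,t,\gamma,\epsilon_0$. Then $q_D(y)\ge q_D^{\rm count}(y)$ for all $D$ and $y$, where $q^{\rm count}$ is the counting test with those parameters.*

Equation (1) forces $k>\gamma R/(e^\epsilon-1)$, whereas $\kappa$ involves neither $\gamma$ nor $R$.

**Privacy Analysis.** The next theorem places no stability requirement on the learned weights.

**Theorem 2.** *Assume one of the following.*

- *The weight rule and the envelope are arbitrary, and $\eta=\eta_0$.*
- *The weights are fixed, the envelope is exact, the kernel is Gaussian with $\rho$ as in (5), and $\eta=n\eta_0/2$.*

*Then the following hold.*

*(a) The envelope test is $(\epsilon,\delta)$-private.*

*(b) Draw one candidate, and if it passes, publish it with probability $e^\epsilon/(1+e^\epsilon)$. In all other cases publish $\bot$. This algorithm is $(\epsilon,\delta)$-DP.*

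*(c) For every $\delta_1\in(0,1)$, Algorithm 1 is $(\epsilon_m,\delta_m)$-DP, where*

$$\epsilon_m=\frac{m\epsilon^2}{2}+\epsilon\sqrt{2m\ln(1/\delta_1)},\qquad \delta_m=\delta_1+(1+e^{\epsilon_m})\frac{m\delta}{\beta}.$$

**Optimality Analysis.** We now compare the envelope test with all other tests. Fix $\alpha\in(0,1]$ and put $\tau=e^{-\epsilon}\eta_0$.

**Assumption 2.** Outside $[-\rho,\rho]^d$, the kernel is at most $\tau$ and has mass at most $\delta/2$. Moreover, for some $w\in(0,\rho]$,

$$K(z')\le(1+\alpha)K(z)+\tau\quad\text{whenever }\|z-z'\|_\infty\le w.$$

The Gaussian kernel satisfies this with $w=\alpha h^2/(3d\rho)$ (Lemma 3). A kernel supported in $[-\rho,\rho]^d$ with Lipschitz constant $\lambda$ in the sup norm, such as the Epanechnikov kernel, satisfies it with $w=\min\{\rho,\tau/\lambda\}$.

Let $J=\lceil\epsilon^{-1}\ln(K_{\max}/\tau)\rceil$. An envelope is *tight at $D$* if $L^*_j(D,\cdot)\le(1+\alpha)L_j(D,\cdot)$ for all $j\le J$. The exact envelope is tight at every dataset.

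**Theorem 3.** *Under Assumption 2, take any weight rule, any $\eta\ge\eta_0$, and any dataset $D$ at which the envelope is tight. Every $(\epsilon,\delta')$-private test $\tilde q$ with $\delta'\le\alpha\eta w^d$ satisfies*

$$\int(\tilde q_D-q_D)_+\le4\alpha A_D+\delta.$$

*For the Gaussian kernel and the two choices of $\eta$ in Theorem 2, the condition on $\delta'$ reads $\delta'\le\delta/\Gamma$, where*

$$\Gamma=\frac{2n}{\alpha}\Big(\frac{12d\rho^2}{\alpha h^2}\Big)^d\ \text{ for arbitrary rules},\qquad \Gamma=\frac{4}{\alpha}\Big(\frac{12d\rho^2}{\alpha h^2}\Big)^d\ \text{ for fixed weights}.$$

**Remark 1.** The competing test has the same $\epsilon$ and may be designed with $D$ in mind. The conclusion bounds its advantage on every set of outputs, and not only its total yield. In the one-dimensional Gaussian setting of PrisCrowd with $\epsilon\le1$, the two values of $\Gamma$ are $O(n\alpha^{-2}\log(n/\delta))$ and $O(\alpha^{-2}\log(n/\delta))$. For a fixed compactly supported Lipschitz kernel and fixed $\epsilon,\alpha,\rho$, the comparison is weaker: $\delta'$ has order $(\delta/n)^{d+1}$.

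For learned weights, no test can avoid a loss of this kind.

**Theorem 4.** *Let the kernel be Gaussian. Let $g,b,\ell$ be positive integers, put $M=b\ell^d$ and $\delta'=1/(3S_{2g})$, and suppose that*

$$n\ge2g(b+1),\qquad e^{\epsilon g}\ge M(4d)^{d\ell^2}.$$

*There is a weight rule with the following property. For every $(\epsilon,M\delta'/8)$-private test $q$, some $(\epsilon,\delta')$-private test $\tilde q$ and some dataset $D$ satisfy $\int(\tilde q_D-q_D)_+\ge1/8$.*

**Remark 2.** Fix $d$ and $\epsilon$, let $n$ be large, and let $2\epsilon^{-1}\ln n\le g\le n/4$. We may take $b=\lfloor n/(2g)\rfloor-1$ and $\ell=\Theta(\sqrt g)$. Since $g=\Theta(\log(1/\delta'))$, any guarantee like Theorem 3 with error below $1/8$ needs

$$\Gamma=\Omega\big(n\log^{d/2-1}(1/\delta')\big).$$

Up to logarithms, the factor $n$ is therefore the price of learning the weights.

**Computational Cost.** We count arithmetic operations, kernel evaluations and calls to the interval routines.

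**Theorem 5.** *For fixed weights, $q_D(y)$ can be computed with $O(n\log n)$ operations. For an iterative rule, the following hold.*

*(a) Equation (3) defines an envelope. After $O(n^3T)$ operations of preprocessing, each candidate takes $O(n^2)$ operations.*

*(b) The envelope is tight at $D$ if the final intervals at radius $J$ satisfy $\overline u_s\le(1+\alpha/7)\underline u_s$ for all $s$, and $JB\le(\alpha/7)\sum_s\underline u_s$.*

*(c) Suppose each routine returns an interval at most $\lambda\ge1$ times as wide as its widest input, and all final scores on $D$ are at least $u_{\min}>0$. Then the condition in (b) holds whenever $n\ge28JBT\lambda^T/(\alpha u_{\min})$.*

Privacy uses only part (a).

## 5 Case Studies

We report no experiments. Instead we work out two examples with $d=1$ and a kernel supported in $[-1,1]$. Users are placed at *sites* that lie more than $2$ apart.

**Learned weights.** Let $n$ be odd, and let the rule give double weight to the users at the most populous site. Take $\gamma=2$, $\epsilon_0=0.1$, $t=40$ and $k=100$. Then $R=2$, and (1) gives $\epsilon<0.2$ and $\delta<0.005$.

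Split the users between two sites as evenly as possible. Moving one user reverses the majority. As $n\to\infty$, the counting test passes almost every candidate, so the probability of a release near the first site changes from $2/3-o(1)$ to $1/3+o(1)$. Since $e^{0.2}/3+0.005<0.42$, the guarantee (1) fails for this rule. Theorem 2 applies to it.

**One highly reliable user.** Fix $\epsilon$ and $\delta<1/4$. Give user 1 the fixed weight $\sqrt\delta$ and split the remainder equally. Let $n$ be a perfect square, and let $D_n$ have $\sqrt n$ sites with $\sqrt n$ users each. Consider any parameters, possibly depending on $n$, for which the counting test is $(\epsilon,\delta)$-private.

First place user 1 alone at a site and then move that user away. Privacy gives $\sqrt\delta\,\pi(1)\le\delta$, that is, $e^{-\epsilon_0(k-1)}\le2\sqrt\delta$. Next, if $k<n$, place user 1 at a site with exactly $k$ others and again move user 1 away. Privacy gives

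$$\frac{\sqrt\delta}2\le e^\epsilon\frac{k}{2(n-1)}+\delta.$$

Hence $k=\Omega(n)$ in every case. The yield of the counting test on $D_n$ is therefore, for large $n$,

$$\pi(\sqrt n)\le\tfrac12(2\sqrt\delta)^{(k-\sqrt n)/(k-1)}=\sqrt\delta+o(1).$$

By Theorem 1(a), the test with the exact envelope loses at most the $\kappa$ largest weights at each site. Its yield is at least $1-\sqrt\delta-\kappa\sqrt n/(n-1)=1-\sqrt\delta-o(1)$. So a sharper analysis of the counting test could not have closed the gap.

## 6 Related Work

Methods for private synthesis fall broadly into those that privatize the generator and those that filter its output. The first group includes private sampling [Raskhodnikova et al., 2021] and the aggregation of learners trained on disjoint parts of the data [Afzali et al., 2026]. Our method belongs to the second group. Its closest predecessors are Bindschaedler et al. [2017] and Huai et al. [2019], and our proof of Theorem 1(b) uses their division into large and small buckets.

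For discrete keys, Desfontaines et al. [2022] and Cohen et al. [2021] obtain optimal reporting probabilities from a recursion that includes the constraint $\pi_i\le e^\epsilon\pi_{i-1}+\delta$. Equation (4) unrolls a constraint of this type. In their setting each key can use all of $\delta$, whereas here $\delta$ must be shared among a continuum of outputs that one user affects simultaneously. Dick et al. [2025] show that exact instance optimality fails for set union with multiple contributions. Theorems 3 and 4 quantify the loss in $\delta$ that restores approximate instance optimality for kernel densities.

Several tools are borrowed. Bounds indexed by Hamming distance come from smooth sensitivity [Nissim et al., 2007], and an exponentially weighted infimum appears in the extension theorem of Borgs et al. [2018]. Wicker et al. [2024] propagate intervals through a training algorithm to obtain private predictions. Random stopping appears in Liu and Talwar [2019], and the proof of Theorem 2(c) is a bounded-range composition argument as in Dong et al. [2020].

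## 7 Conclusions

The envelope test makes weighted KDE synthesis private under any weight rule and dominates the counting test for fixed weights. With a tight envelope and a Gaussian kernel in fixed dimension, it is nearly the best test on every dataset. This optimality is among tests applied to one candidate. We do not claim it among all private mechanisms, or for the total budget of $m$ releases. The exact power of the logarithm in $\Gamma$ remains open.

## References

[Afzali et al., 2026] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[Bindschaedler et al., 2017] V. Bindschaedler, R. Shokri, and C. A. Gunter. Plausible deniability for privacy-preserving data synthesis. *PVLDB*, 10(5):481–492, 2017.

[Borgs et al., 2018] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.

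[Cohen et al., 2021] E. Cohen, O. Geri, T. Sarlós, and U. Stemmer. Differentially private weighted sampling. In *AISTATS*, 2021.

[Desfontaines et al., 2022] D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

[Dick et al., 2025] T. Dick, H. Kaplan, A. Kulesza, U. Stemmer, Z. Sun, and A. T. Suresh. Private set union with multiple contributions. In *NeurIPS*, 2025.

[Dong et al., 2020] J. Dong, D. Durfee, and R. Rogers. Optimal differential privacy composition for exponential mechanisms. In *ICML*, 2020.

[Dwork and Roth, 2014] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

[Huai et al., 2019] M. Huai, D. Wang, C. Miao, J. Xu, and A. Zhang. Privacy-aware synthesizing for crowdsourced data. In *IJCAI*, pages 2542–2548, 2019.

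[Liu and Talwar, 2019] J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

[Nissim et al., 2007] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[Raskhodnikova et al., 2021] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021.

[Wicker et al., 2024] M. Wicker, P. Sosnin, et al. Certification for differentially private prediction in gradient-based training. arXiv:2406.13433, 2024.

## A Auxiliary Lemmas

**Lemma 1.** *(i) If $v,v'\ge0$ and $v_s\le v'_s$ for all $s$ except possibly one, then $\mathrm{Tr}_{j+1}(v)\le\mathrm{Tr}_j(v')$. (ii) Every envelope satisfies $L_{j+1}\le L_j\le L_j^*\le\mathrm{Tr}_j(p)$.*

*Proof.* For (i), remove from $v$ the exceptional coordinate and the $j$ coordinates on which $v'$ is largest.

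For (ii), the first inequality is Definition 2 with $D'=D$. Applying Definition 2 along a path of $j$ neighbors gives $L_j(D,y)\le f_{D'}(y)$ whenever $\Delta(D,D')\le j$, which is the second. For the third, send the $j$ users with the largest $p_s(y)$ to infinity, and note that every weight is at most 1. □

**Lemma 2** (Group privacy)**.** *If $\tilde q$ is $(\epsilon,\delta')$-private and $\Delta(D,D')\le j$, then $\int(\tilde q_D-e^{\epsilon j}\tilde q_{D'})_+\le\delta'S_j$. The same bound holds with $f_{D'}$ in place of $\tilde q_{D'}$.*

*Proof.* Along a path of neighbors $D=D_0,\dots,D_j=D'$, the difference equals $\sum_{i<j}e^{\epsilon i}(\tilde q_{D_i}-e^\epsilon\tilde q_{D_{i+1}})$. Take positive parts and integrate. The last claim follows from $\tilde q_{D'}\le f_{D'}$. □

In arguments about the Gaussian kernel we rescale so that $h=1$.

**Lemma 3.** *The Gaussian kernel, with $\rho$ as in (5) and $w=\alpha/(3d\rho)$, satisfies Assumption 2. Moreover $K_{\max}/\tau\le e^{\rho^2/2}$.*

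*Proof.* From $\rho\ge3d$ and $x\le e^{x/e}$ we get

$$K_{\max}V\le(1.6\rho)^d\le e^{0.6\rho d}\le e^{\rho^2/4},\qquad d\le e^{\rho^2/4}.$$

Also $e^{-\rho^2/4}\le e^{-\epsilon}\delta/(2n)$ by (5). Hence $K_{\max}e^{-\rho^2/2}\le\tau$, which bounds $K$ outside the cube. The mass outside the cube is at most $de^{-\rho^2/2}\le e^{-\rho^2/4}\le\delta/2$.

Now let $\|z-z'\|_\infty\le w$. If $\|z'\|_\infty>\rho$, then $K(z')\le\tau$. Otherwise $\|z\|_2^2-\|z'\|_2^2\le3dw\rho=\alpha$, so $K(z')\le e^{\alpha/2}K(z)\le(1+\alpha)K(z)$. □

## B Proof of Theorem 1

**Part (a).** For $j\le\kappa$ we have $Q_j\ge L_j\ge L_\kappa$. For $j>\kappa$, Lemma 1 gives

$$Q_j\ge e^{\epsilon\kappa}\frac{\delta}{2n}\mathrm{Tr}_\kappa(p)\ge\mathrm{Tr}_\kappa(p)\ge L_\kappa.$$

Thus $q_D\ge L_\kappa$. Both $f_D$ and the density of a slot are at least $q_D/(1+\beta)$. Their total variation distance is therefore at most $1-A_D/(1+\beta)\le1-A_D+\beta$.

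**Part (b).** Suppose the entries of $v$ on a set $\mathcal B$ are positive and within a factor $\Lambda$ of one another. Let $|E|\le i$, and suppose that $i=0$ or $|\mathcal B|\ge t+i$. Then

$$\sum_{\mathcal B}v_s\le\Big(1+\frac{i\Lambda}t\Big)\sum_{\mathcal B\setminus E}v_s\le\Big(1+\frac\Lambda t\Big)^i\sum_{\mathcal B\setminus E}v_s,\tag{6}$$

because each removed entry is at most $\Lambda$ times the average of the remaining ones, of which there are at least $t$.

Fix $D$ and $y$. Summing over buckets,

$$q_D^{\rm count}(y)=\sum_{\mathcal B}\pi(|\mathcal B|)\sum_{s\in\mathcal B}c_sp_s.$$

This is at most $Q_0$. Fix $j\ge1$, and split the buckets by size.

For buckets with $|\mathcal B|\ge t+j$, apply (6) with $v=cp$, $\Lambda=\gamma R$, and $E$ the positions of the $j$ largest entries of $cp$. Together these buckets contribute at most $(1+\gamma R/t)^j\,\mathrm{Tr}_j(cp)\le e^{\epsilon j}L_j^*$.

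For any other bucket, put $i=(|\mathcal B|-t)_+<j$. Then $\pi(|\mathcal B|)\le\frac12e^{-\epsilon_0(k-t)}e^{\epsilon_0i}$. Apply (6) with $v=p$, $\Lambda=\gamma$, and $E_i$ the positions of the $i$ largest entries of $p$. The bucket contributes at most

$$\tfrac12c_{\max}e^{-\epsilon_0(k-t)}e^{\epsilon_0i}\Big(1+\frac\gamma t\Big)^i\sum_{\mathcal B\setminus E_i}p_s\le\frac{\delta}{2n}e^{\epsilon i}\sum_{\mathcal B\setminus E_i}p_s.$$

The buckets are disjoint, so those with the same $i$ contribute at most $e^{\epsilon i}N_i$ in total. Hence $q_D^{\rm count}(y)\le Q_j$ for every $j$. □

## C Proof of Theorem 2

**Part (a), arbitrary rules.** Let $D,D'$ be neighbors. By Lemma 1(i) and $r_D\le r_{D'}+1$, we have $N_{i+1}(D,y)\le N_i(D',y)$. Together with Definition 2, this gives

$$Q_{j+1}(D,y)\le N_0(D,y)+e^\epsilon Q_j(D',y)\quad\text{for all }j.$$

Minimizing over $j$ yields

$$q_D(y)\le e^\epsilon q_{D'}(y)+N_0(D,y).\tag{7}$$

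The set $\{r_D\ge1\}$ has volume at most $nV$. So for $\eta=\eta_0$ we have $\int N_0\le\delta/2+\eta_0nV=\delta$.

**Part (a), fixed weights.** Now $\eta=\delta/(4V)\ge\eta_0$. Let $D,D'$ differ in user $s_0$, let $p$ refer to $D$, and let $W$ be the cube of radius $2\rho$ about the claim of $s_0$ in $D$. We show that

$$q_D-e^\epsilon q_{D'}\le\frac\delta{2n}\sum_sp_s+\eta\mathbf 1_W+2e^{\rho^2/2}p_{s_0}\mathbf 1_{W^c}.\tag{8}$$

On $W$ this follows from (7). Let $y\notin W$, so that $r_D(y)\le r_{D'}(y)$, and let $j$ minimize $Q_j(D',y)$. The indicator terms of $Q_j(D,y)$ add up to $\eta S_{\min\{j,r_D(y)\}}$.

If $j\ge r_{D'}(y)$, the indicator terms of $Q_{j+1}(D,y)$ total at most those of $Q_j(D',y)$. The argument for (7) then gives (8) with only its first term.

If $j<r_{D'}(y)$, we compare the two datasets at the same index. Changing one coordinate of a nonnegative vector lowers a trimmed sum by at most the original value of that coordinate. Hence

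$$Q_j(D,y)\le Q_j(D',y)+(e^{\epsilon j}+S_j)\,p_{s_0}(y).$$

Moreover $\eta S_j\le q_{D'}(y)\le K_{\max}$, so $e^\epsilon S_j\le K_{\max}/\tau\le e^{\rho^2/2}$ by Lemma 3. Since $e^{\epsilon j}\le\max\{1,e^\epsilon S_j\}$, this proves (8).

The three terms of (8) integrate to $\delta/2$, to $\delta/4$, and to at most $2de^{-3\rho^2/2}\le2e^{-5\rho^2/4}\le\delta/4$.

**Part (b).** Let $\theta=e^\epsilon/(1+e^\epsilon)$, so that $\theta(e^\epsilon-e^{-\epsilon})=e^\epsilon-1$. Part (a) gives $A_D\ge e^{-\epsilon}(A_{D'}-\delta)$. Since $A_{D'}\le1$, the excess at $\bot$ is

$$(1-\theta A_D)-e^\epsilon(1-\theta A_{D'})\le1-e^\epsilon+\theta(e^\epsilon-e^{-\epsilon})A_{D'}+\theta e^{-\epsilon}\delta\le\theta e^{-\epsilon}\delta.$$

The excess on released values is at most $\theta\delta$. These two bounds sum to $\delta$.

**Part (c).** Let $\mu$ be the measure with density $q_D$ and an atom of mass $\beta$ at $\bot$. Define $\mu'$ likewise from $D'$. Put

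$$\nu=\min\{\mu,e^\epsilon\mu'\},\qquad\nu'=\min\{\mu',e^\epsilon\mu\},$$

and let a bar denote normalization to mass 1. A slot has law $\bar\mu$ or $\bar\mu'$. By part (a), $\nu$ is obtained from $\mu$ by removing mass at most $\delta$, and $\mu$ has mass at least $\beta$. Thus $\bar\nu$ is within total variation distance $\delta/\beta$ of $\bar\mu$. The same holds for $\bar\nu'$ and $\bar\mu'$.

By construction $e^{-\epsilon}\nu'\le\nu\le e^\epsilon\nu'$. Under $\bar\nu$, the variable $X=\ln(d\bar\nu/d\bar\nu')$ therefore lies in an interval of length $2\epsilon$ and satisfies $\mathbb Ee^{-X}=1$. Hoeffding's lemma gives $\mathbb EX\le\epsilon^2/2$. By Hoeffding's inequality, a sum of $m$ independent copies of $X$ exceeds $\epsilon_m$ with probability at most $\delta_1$. So

$$\bar\nu^{\otimes m}(E)\le e^{\epsilon_m}\bar\nu'^{\otimes m}(E)+\delta_1$$

for every event $E$. Returning to $\bar\mu^{\otimes m}$ and $\bar\mu'^{\otimes m}$ changes each probability by at most $m\delta/\beta$. □

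## D Proof of Theorem 3

Partition $\mathbb R^d$ into half-open cubes of side $w$. Call a cube *remote* if it contains a point with $r_D=0$. Every point of a remote cube is at sup-distance greater than $2\rho-w\ge\rho$ from every claim. By Assumption 2, the remote cubes have total $f_D$-mass at most $\delta/2$. The other cubes lie in $\{r_D\ge1\}$, so their total volume is at most $nV$.

**Lemma 4.** *If the cube $C$ is not remote, then for every $y\in C$,*

$$\int_C\big(\tilde q_D(y')-(1+\alpha)^2q_D(y)-\tau\big)_+\,dy'\le\alpha w^dq_D(y).$$

*Proof.* Averaging Assumption 2 over the users shows that, for every dataset $D'$ and every $y'\in C$,

$$f_{D'}(y')\le(1+\alpha)f_{D'}(y)+\tau.\tag{9}$$

We also have $e^{\epsilon i}\tau\le\eta e^{\epsilon(i-1)}\le\eta S_i$ for all $i\ge1$. Let $j$ attain the minimum in (4) at $y$, and put $r=r_D(y)\ge1$.

*Case $j=0$.* Here $q_D(y)=f_D(y)$. The integrand vanishes by (9) and $\tilde q_D\le f_D$.

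*Case $1\le j\le r$.* Here

$$q_D(y)\ge e^{\epsilon j}L_j(D,y)+\eta S_j.$$

In particular $e^{\epsilon j}\tau\le K_{\max}$, so $j\le J$. By tightness, some $D'$ with $\Delta(D,D')\le j$ satisfies

$$f_{D'}(y)\le(1+\alpha)L_j(D,y)+\tfrac12\tau e^{-\epsilon j}.$$

By (9), for all $y'\in C$,

$$e^{\epsilon j}f_{D'}(y')\le(1+\alpha)^2e^{\epsilon j}L_j(D,y)+\tau+\eta S_j\le(1+\alpha)^2q_D(y)+\tau.$$

Lemma 2 now bounds the integral by $\delta'S_j\le\alpha w^d\eta S_j\le\alpha w^dq_D(y)$.

*Case $j>r$.* Here $q_D(y)\ge\eta S_r$. Form $D'$ by moving the $r$ users counted in $r_D(y)$ to sup-distance greater than $2\rho$ from $y$. Whatever weights the rule then chooses, $f_{D'}\le\tau$ on $C$. Thus $e^{\epsilon r}f_{D'}\le\eta S_r\le q_D(y)$ on $C$, and Lemma 2 bounds the integral by $\delta'S_r\le\alpha w^dq_D(y)$. □

Both sides of Lemma 4 are continuous in the number $q_D(y)$. We may therefore replace that number by $q_C=\inf_Cq_D$. This gives

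$$\int_C(\tilde q_D-q_D)_+\le\int_C(\tilde q_D-q_C)_+\le\big((1+\alpha)^2-1+\alpha\big)w^dq_C+\tau w^d\le4\alpha\int_Cq_D+\tau w^d.$$

The cubes that are not remote thus contribute at most $4\alpha A_D+\tau nV\le4\alpha A_D+\delta/2$. The remote cubes contribute at most $\delta/2$. The two values of $\Gamma=\delta/(\alpha\eta w^d)$ follow from Lemma 3. □

## E Proof of Theorem 4

**Geometry.** Put $a=\sqrt{2\ln(4d)}$ and $\Lambda=(4d)^{d\ell^2}$. Choose $b$ points, called *anchors*, such that the cubes of radius $a\ell$ about them are disjoint. Divide each of these cubes into $\ell^d$ cubes of radius $a$. Call the small cubes $C_1,\dots,C_M$, with centers $z_1,\dots,z_M$, and put $\phi_i=K(\cdot-z_i)\mathbf 1_{C_i}$. If $o_i$ is the anchor of $C_i$, then

$$\int\phi_i\ge1-de^{-a^2/2}=\tfrac34,\qquad \phi_i\le e^{da^2\ell^2/2}K(\cdot-o_i)=\Lambda K(\cdot-o_i).\tag{10}$$

**Datasets.** Designate $g$ users as *selectors*, including user 1, and $g$ others as *spares*. Assign a further $2g$ users to each anchor, with their claims at that anchor. Fix the records of all users other than the selectors. Let $D_i$ be the dataset in which every selector holds a fixed record $x^i$ with claim $z_i$.

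Choose a record $x^\infty$, different from all records used so far, whose kernel puts mass at most $e^{-2\epsilon g}/24$ on $U=\bigcup_iC_i$. Let $H$ be the dataset in which the selectors hold $x^\infty$. Let $Z$ be obtained from $H$ by giving $x^\infty$ to the spares as well. Then

$$\Delta(D_i,H)=\Delta(H,Z)=g,\qquad\Delta(D_i,Z)=2g.$$

**The rule.** Put $\psi(j)=\delta'S_{(2g-j)_+}$. This sequence is nonincreasing and satisfies

$$\psi(0)=\tfrac13,\qquad\psi(j)\le\tfrac13e^{-\epsilon j},\qquad\psi(j)\le e^\epsilon\psi(j+1)+\delta'.\tag{11}$$

Given any dataset $D$, let $\Delta_i=\Delta(D,D_i)$, and let $g_i$ be the number of selectors holding $x^i$. Then $\Delta_i\ge g-g_i$ and $\sum_ig_i\le g$. For each $i$ with $\Delta_i<2g$, add weight as follows.

- If $g_i\ge1$, add $\psi(\Delta_i)$ to the first selector holding $x^i$.
- If $g_i=0$, add $\Lambda\psi(\Delta_i)$ to the first user whose claim is $o_i$. Such a user exists because $\Delta_i<2g$.

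Since $\sum_i(e^{\epsilon g_i}-1)\le e^{\epsilon g}-1$, the total weight added is at most

$$\tfrac13\sum_ie^{-\epsilon(g-g_i)}+\tfrac13M\Lambda e^{-\epsilon g}\le\tfrac13(1+Me^{-\epsilon g})+\tfrac13\le1.$$

Give the remaining weight to user 1. On $Z$ this is all of the weight, so $\int_Uf_Z\le e^{-2\epsilon g}/24$.

**The competing tests.** Define $\tilde q^{\,i}_D=\psi(\Delta(D,D_i))\,\phi_i$. By the construction and (10), $\tilde q^{\,i}_D\le f_D$ for every $D$. By (11), this test is $(\epsilon,\delta')$-private. On $D_i$ it puts mass at least $1/4$ on $C_i$.

**No single test matches them all.** Let $q$ be $(\epsilon,\delta)$-private with $\delta=M\delta'/8$. Lemma 2 gives

$$\int_Uq_H\le\frac{e^{-\epsilon g}}{24}+\delta S_g.$$

Some cube $C_i$ carries at most a $1/M$ fraction of this mass. Apply Lemma 2 again, and use $e^{\epsilon g}\ge M$ and $e^{\epsilon g}S_g\le S_{2g}$:

$$\int_{C_i}q_{D_i}\le\frac1{24}+\delta S_g\Big(\frac{e^{\epsilon g}}M+1\Big)\le\frac1{24}+\frac{2\delta S_{2g}}M=\frac18.$$

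Hence $\int(\tilde q^{\,i}_{D_i}-q_{D_i})_+\ge1/8$. □

## F Proof of Theorem 5

For fixed weights, sort $cp(y)$ and $p(y)$. Running sums then give $Q_0,\dots,Q_n$.

**Part (a).** At radius 0 every interval is the single point given by the true score, so $L_0=f_D$. Let $D,D'$ agree outside user $s_0$. We claim that

$$I^j_{i,s}(D')\subseteq I^{j+1}_{i,s}(D)\quad\text{for all }i,j\text{ and all }s\ne s_0.\tag{12}$$

We use induction on $i$. For a step of the first form, the claim follows from monotonicity of the routine. For a step of the second form, monotonicity gives the inclusion for every summand $s'\ne s_0$. Lemma 1(i), applied to the vectors $a$ and $B-b$ in (2), then gives (12).

Taking $D'=D$, where $s_0$ is arbitrary, shows that the intervals grow with $j$ and contain the true scores. So the denominator of (3) is at least $\sum_su_{T,s}>0$. By (12) and Lemma 1(i), passing from $(j,D')$ to $(j+1,D)$ cannot increase the numerator of (3) or decrease its denominator. Thus (3) is an envelope.

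A trimmed sum takes linear time by selection. Each of the radii $0,\dots,n$ therefore needs $O(n^2T)$ operations of preprocessing and $O(n)$ operations per candidate.

**Part (b).** Put $\xi=\alpha/7$. Since the intervals are nested, the hypotheses hold at every radius $j\le J$. Fix such a $j$ and a point $y$, and write $\Sigma=\sum_s\underline u_s$.

Form $D'$ by sending the $j$ users with the largest values of $\underline u_sp_s(y)$ toward infinity. By repeated use of (12), the final score of every other user remains in $[\underline u_s,\overline u_s]$. Hence

$$L_j^*(D,y)\le\frac{(1+\xi)\mathrm{Tr}_j(\underline u\,p)}{\Sigma-jB}\le\frac{(1+\xi)\mathrm{Tr}_j(\underline u\,p)}{(1-\xi)\Sigma}.$$

The denominator of (3) is at most $\sum_s\overline u_s+jB\le(1+2\xi)\Sigma$. Since $\xi\le1/7$,

$$L_j^*\le\frac{(1+\xi)(1+2\xi)}{1-\xi}L_j\le(1+5\xi)L_j\le(1+\alpha)L_j.$$

**Part (c).** At radius $J$, the width of (2) is at most the average width of the summands plus $2JB/n$. By induction, every interval has width at most

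$$\omega=\frac{2JBT\lambda^T}{n}\le\frac{\xi u_{\min}}2.$$

Thus $\underline u_s\ge u_{\min}/2$ for every $s$. It follows that $\overline u_s-\underline u_s\le\omega\le\xi\underline u_s$ and $JB\le n\omega\le\xi\Sigma$, which is the condition in (b). □
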